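\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,tcolorbox}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Ch}{\widehat{C}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FCP}{FCP}
\DeclareMathOperator{\FCR}{FCR}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
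\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Online Selective Conformal Prediction:\\ The Price of Conditioning on Every Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When prediction intervals are reported only at selected times, one may ask that they cover conditionally on the whole sequence of selection decisions. Sale and Ramdas achieved this for decision driven rules by discarding calibration data, and asked how the guarantee trades off against efficiency. We determine the trade-off. We give a polynomial-time strategy whose coverage is exact given all past and future decisions. For every decision driven rule, and without offline data, its cumulative squared distance to the oracle interval over $T$ i.i.d.\ rounds is $O(\log T)$. For the earlier polynomial-time strategies with this guarantee, the same quantity can be linear in $T$. No valid procedure improves on the logarithmic rate. When selection probabilities stay away from $0$ and $1$, our bound is $(2+o(1))\alpha(1-\alpha)\log T$, and the constant $2$ is optimal among exact procedures.
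\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Conformal prediction} \citep{vovk2005} turns a fitted model into a prediction interval by ranking the score of a test point among the scores of calibration points. If these points are exchangeable, the interval covers with probability at least $1-\alpha$. In the \emph{online selective} setting, pairs $(X_t,Y_t)$ arrive one at a time, and a decision $S_t\in\{0,1\}$ determines whether an interval $\Ch_t(X_t)$ is reported. Conditioning on such decisions destroys exchangeability.

The main theorem of \citet{sale2025} concerns rules that depend on the past only through earlier decisions. It shows that three ways of choosing calibration data attain \emph{strong selection-conditional coverage}:
\begin{align}\label{eq:strong}
\Prob\{Y_t\in\Ch_t(X_t)\mid S_0=s_0,\dots,S_{t-1}=s_{t-1},S_t=1\}\ge 1-\alpha .
\end{align}
The theorem does not say that the intervals are informative. Indeed, the calibration set can be empty at almost every time, and the authors leave the balance between validity and efficiency open. \citet{zheng2026} later obtained \eqref{eq:strong} for arbitrary rules by calibrating over the permutations of the data that reproduce the decisions. They find these permutations by enumeration or by uniform sampling, and either can take exponential time. To our knowledge, it was not known whether \eqref{eq:strong} is compatible with accurate intervals for all decision driven rules, even with unlimited computation. The difficulty is that the conditioning event may have probability $2^{-t-1}$, and that under it every observation may have a different law.

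We measure accuracy by the regret $\Reg(T)$, the cumulative squared distance to the interval one would report if the distribution were known. Our strategy, \texttt{REWIND}, has the following properties (Theorem~\ref{thm:main}).
\begin{enumerate}[label=(\alph*)]
\item For exchangeable data it satisfies \eqref{eq:strong} with equality, even given the future decisions.
\item For i.i.d.\ data with continuous scores, $\Reg(T)=O(\log T)$ with a universal constant. There is no condition on the complexity of the decision driven rule or on how often it selects.
\item If the selection probabilities stay away from $0$ and $1$, then $\Reg(T)\le(2+o(1))\alpha(1-\alpha)\log T$.
\end{enumerate}
The rate in (b) is optimal among all procedures satisfying \eqref{eq:strong}, and the constant in (c) is optimal among those satisfying it with equality (Theorem~\ref{thm:lower}). On the instance that proves this, exact coverage given $S_t=1$ alone is attainable with half the regret.

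The central step is an entropy inequality (Lemma~\ref{lem:entropy}). It compares the exact conditional weights with the naive, generally invalid choice of equal weights on all points that pass the current rule. The expected Kullback--Leibler divergences between the two, \emph{summed over all times up to $T$}, are at most $\log(T+2)$.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:osci} describes the existing strategies and ours. Section~\ref{sec:scc} contains the results on coverage and regret, and Section~\ref{sec:fcr} treats the false coverage rate (FCR). Related work and limitations come last, and the longer proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}
Write $Z_i=(X_i,Y_i)\in\X\times\Y$. There are $n\ge0$ offline points $Z_{-n},\dots,Z_{-1}$, followed by online points $Z_0,Z_1,\dots$. At time $t$ we know $Z_{<t}=(Z_i)_{i<t}$ and $X_t$. Put
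\[
\I_t=\{-n,\dots,t\},\qquad N_t=n+t+1,\qquad H(n,T)=\sum_{t=0}^T\frac1{N_t}\le1+\log\Big(1+\frac T{n+1}\Big).
\]
We fix a level $\alpha\in(0,1)$ and a real-valued score $R$, for instance $R(x,y)=|y-\widehat\mu(x)|$ with a pre-trained $\widehat\mu$. We write $\beta=1-\alpha$ and $R_i=R(Z_i)$.

\begin{definition}[\citealp{bao2024,sale2025}]
Rules $\Sr_t:\X\to\{0,1\}$, with decisions $S_t=\Sr_t(X_t)$, are \emph{decision driven} if each $\Sr_t$ is a known function of $S_0,\dots,S_{t-1}$.
\end{definition}

All rules below are decision driven. Let $\F_t=\sigma(S_0,\dots,S_t)$, and let $\X_t=\{x:\Sr_t(x)=1\}$ be the selection region. The \emph{cell} at time $i$ is
\[
A_i=\{x:\Sr_i(x)=S_i\}\quad(i\ge0),\qquad A_i=\X\quad(i<0).
\]
A history $s=(s_0,\dots,s_t)$ determines the cells $A_i(s)$, and by induction on $t$,
\begin{align}\label{eq:rect}
\{S_0=s_0,\dots,S_t=s_t\}=\{X_i\in A_i(s)\text{ for all }i\in\I_t\}.
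\end{align}
We identify $A\subseteq\X$ with $A\times\Y$.

Coverage will need only exchangeability. Statements about regret use the following assumption.
\begin{itemize}
\item[(I)] \emph{The $Z_i$ are i.i.d.\ with an unknown law $P$, under which $R$ has no atoms.}
\end{itemize}
Under (I), \eqref{eq:rect} shows that given $\F_t$ the points $Z_i$, $i\in\I_t$, are independent with laws $P_i=P(\cdot\mid A_i)$. Let $p_t=P(\X_t)$. When $p_t>0$, let $F_t$ be the distribution function of $R$ under $P(\cdot\mid\X_t)$. The \emph{oracle interval} is $C_t^*(x)=\{y:F_t(R(x,y))\le\beta\}$.

\begin{definition}
For a possibly randomized procedure, let
\begin{align*}
\Delta_t^+&=\Prob\{Y_t\in\Ch_t(X_t)\setminus C^*_t(X_t)\mid Z_{<t},S_t=1\},\\
\Delta_t^-&=\Prob\{Y_t\in C^*_t(X_t)\setminus\Ch_t(X_t)\mid Z_{<t},S_t=1\}.
\end{align*}
Its \emph{regret} is $\Reg(T)=\E\sum_{t=0}^TS_t\{(\Delta_t^+)^2+(\Delta_t^-)^2\}$.
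\end{definition}

The coverage given $S_t=1$ and all past data equals $1-\alpha+\Delta_t^+-\Delta_t^-$. Thus the regret bounds the cumulative squared error of training-conditional coverage. It also penalizes procedures that reach the right coverage by mixing intervals that are too long with intervals that are too short.

\section{Online Selective Conformal Inference}\label{sec:osci}
Given probability weights $v$ on $\I_t$ that do not involve $Y_t$, and an independent $\tau_t\sim\mathrm{Unif}[0,1]$, the smoothed weighted conformal interval is
\begin{align}\label{eq:interval}
\Ch_t(X_t)=\Big\{y:\ \tau_tv(t)+\sum_{j<t}v(j)\big[\Ind{R_j>R(X_t,y)}+\tau_t\Ind{R_j=R(X_t,y)}\big]>\alpha\Big\}.
\end{align}
Setting $\tau_t=1$ gives the unsmoothed version. A strategy is a choice of weights. We also regard $v$ as the measure $\sum_jv(j)\delta_{Z_j}$ on $\X\times\Y$.

\subsection{Existing calibration strategies}
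The strategies studied by \citet{sale2025} give equal weight to the test point and to a subset of the earlier points. \texttt{S-FULL} keeps every point that passes the current rule. On $\{S_t=1\}$ its weights are
\[
u_t(j)=\frac{\Ind{X_j\in A_t}}{d_t},\qquad d_t=\#\{j\in\I_t:X_j\in A_t\}.
\]
They show that this is invalid in general, and that the following strategies satisfy \eqref{eq:strong}.
\begin{itemize}
\item \texttt{S-FIX} keeps the offline points in $\X_t$.
\item \texttt{EXPRESS} keeps the points $j$ with $\Sr_i(X_j)=\Sr_i(X_t)$ for all $0\le i\le t$.
\item \texttt{K-EXPRESS} requires this only for $t-k\le i\le t$, and drops the online points before time $t-k$.
\item \texttt{EXPRESS-M} splits $\alpha$ between \texttt{S-FIX} and \texttt{EXPRESS} and intersects the two intervals.
\end{itemize}

The \texttt{PEMI} method of \citet[Section 2.5]{zheng2026}, when it conditions on the whole history, uses the permutations that reproduce the decisions. By \eqref{eq:rect}, these permutations of $\I_t$ and the resulting weights are
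\[
\Pi_t=\{\pi:X_{\pi(i)}\in A_i\text{ for all }i\in\I_t\},\qquad
w_t(j)=\frac{\#\{\pi\in\Pi_t:\pi(t)=j\}}{|\Pi_t|}.
\]
Each $w_t(j)$ is a ratio of permanents. Monte Carlo \texttt{PEMI} draws uniform permutations of $\I_t$ and keeps the identity together with the draws that fall in $\Pi_t$.

\subsection{A new calibration strategy}
We sample members of $\Pi_t$ by refilling the time slots in reverse order. For $\pi\in\Pi_t$ define
\[
W(\pi)=\prod_{i\in\I_t}\#\{k\le i:X_{\pi(k)}\in A_i\}.
\]

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.8pt]
\texttt{REWIND} at a selected time $t$, with a prescribed number $B_t\ge1$ of runs.
\begin{enumerate}
\item In one \emph{run}, go through $i=t,t-1,\dots,-n$ and choose $\pi(i)$ uniformly among the unused $j\in\I_t$ with $X_j\in A_i$. If at some step there is no such $j$, the run fails and has $W=0$.
\item Make independent runs $\pi_1,\dots,\pi_{B_t}$, and let $\pi_0$ be the identity.
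\item Report \eqref{eq:interval} with the weights
\[
v_t(j)=\frac{\sum_{b=0}^{B_t}W(\pi_b)\Ind{\pi_b(t)=j}}{\sum_{b=0}^{B_t}W(\pi_b)}.
\]
\end{enumerate}
\end{tcolorbox}

The factors of $W(\pi)$ count the choices available at each step, so a run returns $\pi\in\Pi_t$ with probability $1/W(\pi)$. The weights involve no labels and cost $O(B_tN_t^2)$ arithmetic operations and rule evaluations. For the analysis, we define $u_t$, $v_t$ and $w_t$ by the same formulas at unselected times.

\begin{remark}
The sampler is that of \citet{rasmussen1994} for permanents. Adding the observed point to an importance sample to keep a test valid is due to \citet{harrison2012}, and \citet{barber2025} give a conformal version. Sequential importance sampling can need exponentially many runs. Our contribution is to show that, in reverse time order, polynomially many suffice for every decision driven rule, and that the resulting intervals are optimal.
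\end{remark}

\section{Selection-Conditional Coverage and Regret}\label{sec:scc}
We first show that the existing valid strategies that run in polynomial time need not approach the oracle at all.

\begin{proposition}\label{prop:old}
Assume \emph{(I)} and $n=0$. Let $X\sim\mathrm{Unif}[0,1]$ be independent of the score, and let $\Sr_t(x)$ be binary digit number $t+1$ of $x$. Then $\Reg(T)\ge(\alpha\beta)^2(T+1)/8$ for \texttt{S-FIX}, \texttt{EXPRESS}, \texttt{EXPRESS-M}, \texttt{K-EXPRESS} with any window lengths, and history-conditional Monte Carlo \texttt{PEMI} with at most $2^t/e$ draws at time $t$.
\end{proposition}

\begin{proof}
Condition on $S_t=1$, which has probability $1/2$. \texttt{S-FIX} keeps no point. With a window $k\le t$, \texttt{K-EXPRESS} keeps $k2^{-k-1}\le1/4$ points on average, and \texttt{EXPRESS} is the case $k=t$. A permutation with $f$ fixed points lies in $\Pi_t$ with probability $2^{f-t-1}$, and $\E2^f=\sum_{j=0}^{t+1}1/j!\le e$ for a uniform permutation. In each case, therefore, nothing but the test point is kept with probability at least $1/2$. When this happens, $\Ch_t(X_t)=\Y$ with probability at least $\beta$, with or without smoothing. These events are independent of $R_t$, so $\E[\Delta_t^+\mid S_t=1]\ge\alpha\beta/2$. Jensen's inequality finishes the proof.
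\end{proof}

For the positive results, we hide the order of the data. Fix $t\le T$. Let $\rho_0$ be an independent uniform permutation of $\I_t$, and define the shuffled list $z=(z_j)_{j\in\I_t}$ by $z_{\rho_0(i)}=Z_i$. Put $\rho_b=\rho_0\circ\pi_b$, with a common symbol for failed runs. Let $\G_t=\sigma(z,\F_T)$, and let $\G_t'$ be generated by $\G_t$ and the multiset $\{\rho_0,\dots,\rho_{B_t}\}$.

\begin{lemma}\label{lem:law}
Let $Z_{-n},\dots,Z_T$ be exchangeable. Given $\G_t$, the ordering $\rho_0$ is uniform on the $\G_t$-measurable set $\rho_0\circ\Pi_t$, and $Z_t$ has law $w_t$. Given $\G_t'$, the point $Z_t$ has law $v_t$.
\end{lemma}

\begin{proof}
By exchangeability, $\rho_0$ is independent of $(z,Z_{t+1},\dots,Z_T)$. By \eqref{eq:rect}, the history up to time $t$ equals $s$ exactly when $\rho_0$ belongs to
\[
\Pi(z,s)=\{\rho:z_{\rho(i)}\in A_i(s)\text{ for all }i\in\I_t\},
\]
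and in that case $\Pi(z,s)=\rho_0\circ\Pi_t$. The later decisions are functions of $s$ and $Z_{t+1},\dots,Z_T$. Since $Z_t=z_{\rho_0(t)}$, the claims about $\G_t$ follow.

Given $\G_t$ and $\rho_0$, the orderings $\rho_1,\dots,\rho_{B_t}$ are independent runs on the list $z$. Their law $Q$ does not depend on $\rho_0$. Writing $W(\rho)$ for the weight computed on the list $z$, we have $Q(\rho)W(\rho)=\Ind{\rho\in\Pi(z,s)}$. Hence the conditional mass function of $(\rho_0,\dots,\rho_{B_t})$ given $\G_t$ is
\[
|\Pi_t|^{-1}\,W(\rho_0)\prod_{b=0}^{B_t}Q(\rho_b).
\]
The product is symmetric. Given the multiset, $\rho_0$ is therefore drawn from it with probability proportional to $W$.
\end{proof}

The next lemma compares the exact weights with the naive ones, and it also controls the importance weights. Let $\Gamma_t=\KL(w_t\|u_t)$, and let $L_t=W(\mathrm{id})/|\Pi_t|$, computed at time $t$.

\begin{lemma}\label{lem:entropy}
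Under \emph{(I)}, for every decision driven rule and every $T\ge0$,
\[
\sum_{t=0}^T\E\Gamma_t=\E\log L_T\le\log\frac{N_T+1}{n+1}\le H(n,T),
\qquad
\E\sqrt{L_T}\le\sqrt{\frac{N_T+1}{n+1}}.
\]
\end{lemma}

\begin{proof}
The members of $\Pi_t$ that fix $t$ correspond to the members of $\Pi_{t-1}$. Thus $w_t(t)=|\Pi_{t-1}|/|\Pi_t|$, where $|\Pi_{-1}|=n!$. At time $T$ we have $W(\mathrm{id})=n!\prod_{t=0}^Td_t$, so
\[
L_T=\prod_{t=0}^Td_tw_t(t).
\]
By Lemma~\ref{lem:law}, given $\G_t$ the position of the test point in $z$ is drawn according to the weights $w_t$. Hence
\[
\E[\log(d_tw_t(t))\mid\G_t]=\sum_jw_t(j)\log(d_tw_t(j))=\Gamma_t,
\]
which proves the equality. Next, factor $L_T=\frac{N_T+1}{n+1}M_TM_T'$, where
\begin{align}\label{eq:M}
M_T=\prod_{t=0}^T\frac{d_t}{(N_t+1)P(A_t)},\qquad
M_T'=\prod_{t=0}^TN_tP(A_t)w_t(t)=\frac{\prod_{t=0}^TP(A_t)}{|\Pi_T|/N_T!}.
\end{align}

Given $Z_{<t}$, the cell $A_t$ equals $A\in\{\X_t,\X\setminus\X_t\}$ with probability $P(A)$, and then $d_t=1+\#\{j<t:X_j\in A\}$. The two possible values of $d_t$ add up to $N_t+1$. Each factor of $M_T$ thus has conditional mean at most one, and $\E M_T\le1$.

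For $M_T'$, let $z$ be the shuffled list at time $T$. By \eqref{eq:rect}, the numerator in \eqref{eq:M} is the probability of the observed history, and the denominator is its probability given $z$. Therefore
\[
\E[M_T'\mid z]\le\sum_{s}\prod_{t=0}^TP(A_t(s))=1.
\]
Jensen's inequality gives $\E\log(M_TM_T')\le0$, and Cauchy--Schwarz gives $\E\sqrt{M_TM_T'}\le1$. Finally, $\log\frac{N_T+1}{n+1}=\sum_{t=0}^T\log(1+1/N_t)\le H(n,T)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For any decision driven rule, any $n\ge0$ and any $\alpha\in(0,1)$, \texttt{REWIND} has the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $Z_{-n},\dots,Z_T$ are exchangeable, then for every $t\le T$, every $B_t\ge1$, and every history of positive probability with $s_t=1$,
\[
\Prob\{Y_t\in\Ch_t(X_t)\mid S_0=s_0,\dots,S_T=s_T\}=1-\alpha .
\]
\item There is a universal constant $C$ such that, under \emph{(I)} and with $B_t\ge N_t^3$,
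\[
\Reg(T)\le C\,H(n,T)\qquad\text{for all }T\ge0 .
\]
\item Suppose also that $B_t/N_t^3\to\infty$ and that, for some $c>0$, we have $c\le p_t\le1-c$ almost surely for all $t$. Then
\[
\Reg(T)\le(2+o(1))\,\alpha(1-\alpha)\log T\qquad\text{as }T\to\infty,
\]
where the $o(1)$ term depends only on $\alpha$, $c$, $n$ and $(B_t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. It applies equally with $v_t$ replaced by $w_t$, so (b) and (c) also hold for smoothed history-conditional \texttt{PEMI} with full enumeration.

For the converse, a \emph{procedure} is any measurable, possibly randomized way of forming a set from $(Z_{<t},X_t)$. It need not be conformal. Given a rule, call a procedure \emph{strongly valid} if \eqref{eq:strong} holds for all $t$, all laws satisfying (I), and all histories of positive probability. Call it \emph{exact} if, in addition, equality always holds.

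\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are a constant $c_\alpha>0$, a score, a law $P$ satisfying \emph{(I)}, and a decision driven rule with $c_\alpha\le p_t\le1-c_\alpha$, such that the following hold under $P$. The $O(1)$ terms depend only on $\alpha$ and $n$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Every strongly valid procedure has $\Reg(T)\ge c_\alpha H(n,T)$ for all $n$ and $T$. It also has $\Reg(T)\ge(2/e)\,\alpha(1-\alpha)\log T-O(1)$.
\item Every exact procedure has $\Reg(T)\ge2\alpha(1-\alpha)\log T-O(1)$.
\item For this rule, smoothed \texttt{S-FULL} satisfies $\Prob\{Y_t\in\Ch_t(X_t)\mid S_t=1\}=1-\alpha$ under every i.i.d.\ law with $p_t>0$. Under $P$ it has $\Reg(T)\le\alpha(1-\alpha)\log T+O(1)$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$, the minimax regret under \eqref{eq:strong} is thus of order $H(n,T)$, uniformly in $n$ and $T$. Among exact procedures, and over instances with $c\le p_t\le1-c$ for a fixed $c\le c_\alpha$, it is asymptotic to $2\alpha(1-\alpha)\log T$. Part (c) shows that the factor two comes from conditioning on the earlier decisions.

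\section{FCR Control}\label{sec:fcr}
Following \citet{weinstein2020}, let
\[
\FCP(T)=\frac{\sum_{t=0}^TS_t\Ind{Y_t\notin\Ch_t(X_t)}}{1\vee\sum_{t=0}^TS_t},\qquad\FCR(T)=\E\FCP(T).
\]
To pass from \eqref{eq:strong} to FCR control, \citet{sale2025} and \citet{zheng2026} use conditional independence between a coverage event and the later decisions. For \texttt{REWIND}, this independence is part of Theorem~\ref{thm:main}(a).

\begin{proposition}
For exchangeable data, \texttt{REWIND} satisfies $\E[\FCP(T)\mid\F_T]=\alpha\Ind{\sum_{t\le T}S_t>0}$. In particular, $\FCR(T)\le\alpha$ for every $T$.
\end{proposition}

\begin{proof}
Given $\F_T$, the selected times are fixed, and each has miscoverage probability $\alpha$.
\end{proof}

\section{Other Related Work}
The closest papers are \citet{sale2025} and \citet{zheng2026}. The latter allows rules that are not decision driven, and we do not improve on it for those rules. The CAP procedure of \citet{bao2024} targets FCR control and coverage given $S_t=1$ alone.

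\citet{humbert2025} update a threshold by stochastic approximation. They allow general rules and adversarial data, and for stochastic data they bound the history-conditional error up to a remainder. Their procedure is not designed to satisfy \eqref{eq:strong} in finite samples. Our regret is related to their instantaneous error rate. In the setting without selection, it is related to the training-conditional regret of \citet{liang2026} and to the disagreement with an oracle studied by \citet{gui2026}.

Given the decisions, $w_t$ is an instance of the weights of \citet{tibshirani2019}. The chain rule used in Lemma~\ref{lem:entropy} is in the spirit of the entropy proof of Br\'egman's theorem by \citet{radhakrishnan1997}, and the bound on $M_T$ is the familiar calculation for Laplace's add-one rule. \citet{chatterjee2018} relate the sample size needed for importance sampling to a Kullback--Leibler divergence, and our Lemma~\ref{lem:mc} uses a similar truncation. \citet{diaconis2019} and \citet{alimohammadi2021} analyze sequential sampling of perfect matchings in special or dense graphs. Our graph is generated by the selection rule and need not be dense. The lower bound uses the change of measure of \citet{chapman1951}.

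\section{Discussion}
For decision driven rules, conditioning on all decisions preserves a logarithmic regret, and the regret can be attained in polynomial time. The poor efficiency of earlier strategies is therefore not forced by the guarantee.

Some limitations remain. Coverage holds for each history, but the regret bound is cumulative and averaged over histories. With $B_t=N_t^3$, one interval costs $O(N_t^5)$ operations. Fewer runs keep the coverage exact, but we have not determined the least number that keeps the regret logarithmic, and we report no experiments. Finally, if over-coverage is allowed, our bounds place the optimal constant only between $2/e$ and $2$.

\appendix

\section{Preliminaries}\label{app:prelim}
The symbol $\lesssim$ hides universal constants, and $\|\cdot\|_q$ is the norm of $L^q(P)$. For finite measures on $\X\times\Y$, let
\[
\|\mu-\nu\|_R=\sup_{r\le\infty}|\mu(R\le r)-\nu(R\le r)| .
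\]
On any interval of scores, $\mu$ and $\nu$ differ by at most $2\|\mu-\nu\|_R$. Suppose that $\mu$ is a probability measure, that $\nu$ has total mass $|\nu|>0$, and that $\bar\nu=\nu/|\nu|$. Since $\bar\nu(D)-\nu(D)=\bar\nu(D)(1-|\nu|)$,
\begin{align}\label{eq:norm}
|\bar\nu(D)-\mu(D)|\le|\nu(D)-\mu(D)|+\bar\nu(D)\,\big||\nu|-1\big|,
\qquad\|\bar\nu-\mu\|_R\le2\|\nu-\mu\|_R .
\end{align}
For probability measures we use the standard Pinsker and Hellinger bounds
\begin{align}\label{eq:pinsker}
2(\mu(D)-\nu(D))^2\le\KL(\mu\|\nu),\qquad\big(\sqrt{\mu(D)}-\sqrt{\nu(D)}\big)^2\le\KL(\mu\|\nu).
\end{align}
We also use the randomized probability integral transform. If $V$ has distribution function $G$ and $\tau$ is an independent uniform variable, then $\zeta=\tau G(V-)+(1-\tau)G(V)$ is uniform. Moreover $V=G^{-1}(\zeta)$ almost surely, where $G^{-1}(y)=\inf\{s:G(s)\ge y\}$.

\begin{lemma}\label{lem:max}
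For finitely many independent pairs $(V_i,r_i)$ of real random variables with $\E V_i^2<\infty$,
\[
\E\sup_r\Big|\sum_i\big(V_i\Ind{r_i\le r}-\E[V_i\Ind{r_i\le r}]\big)\Big|^2\le16\sum_i\E V_i^2 .
\]
\end{lemma}

\begin{proof}
Symmetrization bounds the left side by $4\E\sup_r|\sum_i\epsilon_iV_i\Ind{r_i\le r}|^2$, where the $\epsilon_i$ are independent random signs. Condition on the pairs, sort them by $r_i$, and apply Doob's $L^2$ inequality.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}
At $y=Y_t$, the quantity compared with $\alpha$ in \eqref{eq:interval} is $v_t(R>R_t)+\tau_tv_t(R=R_t)$. By Lemma~\ref{lem:law} and the probability integral transform, it is uniform given $\G_t'$. Since $\F_T\subseteq\G_t'$, part (a) follows.

Assume (I) from now on. We compare $v_t$ with $w_t$, then $w_t$ with $u_t$, and then $u_t$ with $P_t$.

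\begin{lemma}\label{lem:mc}
$\E\|v_t-w_t\|_R^2\lesssim\sqrt{N_t/B_t}$.
\end{lemma}

\begin{proof}
Condition on $\G_t$ and use the notation from the proof of Lemma~\ref{lem:law}. Write $B=B_t$ and $L(\rho)=W(\rho)/|\Pi_t|$. Then $L$ is the density of the law of $\rho_0$ with respect to $Q$, and $L(\rho_0)=L_t$. Let $\gamma=\E[\min(1,L_t/B)\mid\G_t]$. We have
\[
B\,Q(L>B)\le\int_{\{L>B\}}L\,dQ=\Prob(L_t>B\mid\G_t)\le\gamma .
\]
So with probability at least $1-2\gamma$, all of $L(\rho_0),\dots,L(\rho_B)$ are at most $B$. On that event, $v_t$ is the normalization of
\[
\nu=\sum_{b=0}^BV_b\,\delta_{z_{\rho_b(t)}},\qquad V_b=\frac{L(\rho_b)}B\Ind{L(\rho_b)\le B}.
\]
The term $b=0$ has $\E[V_0^2\mid\G_t]\le\gamma$. The other terms are independent. Their sum has mean $\Prob(Z_t\in\cdot\,,L_t\le B\mid\G_t)$, which is within $\gamma$ of $w_t$ on every set, and
\[
\sum_{b\ge1}\E[V_b^2\mid\G_t]=\E[(L_t/B)\Ind{L_t\le B}\mid\G_t]\le\gamma .
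\]
Lemma~\ref{lem:max} gives $\E[\|\nu-w_t\|_R^2\mid\G_t]\lesssim\gamma$. By \eqref{eq:norm} on the event above, and $\|v_t-w_t\|_R\le1$ off it, the same bound holds with $v_t$ in place of $\nu$. Finally, $\E\gamma\le\E\sqrt{L_t/B}\le\sqrt{(N_t+1)/B}$ by Lemma~\ref{lem:entropy}.
\end{proof}

The measure $u_t$ is biased, because the current rule depends on earlier data. To control the bias, define the $\F_{t-1}$-measurable function
\[
h_t(x)=\sum_{i<t}\Big(\frac{\Ind{x\in A_i}}{P(A_i)}-1\Big).
\]
Then $\int h_t\,dP=0$, and $\sum_{i<t}P_i$ has density $N_t-1+h_t$ with respect to $P$. The offline terms vanish. For $P$-almost every $x$, the online terms are martingale differences, and term $i$ has expected squared norm $\E[1/P(A_i)]-1\le1$. Hence
\begin{align}\label{eq:h}
\E\|h_t\|_2^2\le t,\qquad\text{with equality if $0<p_i<1$ almost surely for all $i$}.
\end{align}
For an $\F_{t-1}$-measurable set $D\subseteq\X\times\Y$, let
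\[
\xi_t(D)=\sup_{r\le\infty}\Big|\sum_{i\in\I_t}\Ind{Z_i\in D,R_i\le r}-N_tP(D\cap\{R\le r\})\Big| .
\]

\begin{lemma}\label{lem:naive}
We have $\E[\xi_t(D)^2\mid\F_t]\lesssim1+P(D)(N_t+\|h_t\|_2^2)$ and $\E[S_t\|u_t-P_t\|_R^2]\lesssim1/N_t$.
\end{lemma}

\begin{proof}
Condition on $\F_t$. The index $i=t$ contributes at most $1$ to $\xi_t(D)$. The other indices contribute a bias of at most $\int_D|h_t|\,dP\le\sqrt{P(D)}\|h_t\|_2$, and a centered sum. By Lemma~\ref{lem:max}, the supremum of the centered sum has second moment at most
\[
16\sum_{i<t}P_i(D)\le16\big(N_tP(D)+\sqrt{P(D)}\|h_t\|_2\big).
\]
The first claim follows because $x\le1+x^2$.

On $\{S_t=1\}$, $u_t$ is the normalization of $(N_tp_t)^{-1}\sum_{i\in\I_t}\Ind{X_i\in\X_t}\delta_{Z_i}$. So \eqref{eq:norm} gives $\|u_t-P_t\|_R\le2\xi_t(\X_t)/(N_tp_t)$. If $p_t\ge1/N_t$, then
\[
\E[S_t\|u_t-P_t\|_R^2\mid\F_{t-1}]\lesssim\frac{1+p_t(N_t+\|h_t\|_2^2)}{N_t^2p_t}\le\frac{2N_t+\|h_t\|_2^2}{N_t^2}.
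\]
Otherwise the left side is at most $p_t<1/N_t$. Now apply \eqref{eq:h}.
\end{proof}

Let $\delta_t=\|v_t-P_t\|_R$. Combining Lemmas~\ref{lem:mc}, \ref{lem:entropy} and \ref{lem:naive} with \eqref{eq:pinsker}, we obtain for $B_t\ge N_t^3$ that
\begin{align}\label{eq:delta}
\sum_{t=0}^T\E[S_t\delta_t^2]\lesssim H(n,T).
\end{align}

It remains to pass from $\delta_t$ to the regret. Work on $\{S_t=1\}$, and let $U=F_t\circ R$. Given $Z_{<t}$ and $S_t=1$, the variable $U(Z_t)$ is uniform, and the oracle covers exactly when $U(Z_t)\le\beta$. On an event of probability $\Delta$ on which $U(Z_t)$ stays on one side of $\beta$, the integral of $2|U(Z_t)-\beta|$ is at least $\Delta^2$. Consequently,
\begin{align}\label{eq:rearr}
\E\big[S_t\{(\Delta_t^+)^2+(\Delta_t^-)^2\}\big]\le\E\big[2S_t|U(Z_t)-\beta|\,\Ind{Y_t\in\Ch_t(X_t)\triangle C_t^*(X_t)}\big].
\end{align}

Let $G(s)=v_t(U\le s)$. Then $|G(s)-s|\le\delta_t$ on $[0,1]$, and hence $|G^{-1}(y)-y|\le\delta_t$ on $(0,1)$. Almost surely the data points in $\X_t$ have distinct values of $U$, so $U$ and $R$ order them in the same way. Let
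\[
\zeta=1-v_t(R>R_t)-\tau_tv_t(R=R_t).
\]
Given $\G_t'$, this variable is uniform and $U(Z_t)=G^{-1}(\zeta)$. \texttt{REWIND} covers exactly when $\zeta<\beta$, and the oracle covers exactly when $\zeta\le G(\beta)$. Let $J$ be the open interval between $\beta$ and $G(\beta)$. Then \eqref{eq:rearr} yields
\begin{align}\label{eq:lambda}
\Reg(T)\le\sum_{t=0}^T\E[S_t\lambda_t],\qquad\lambda_t=2\int_J|G^{-1}(y)-\beta|\,dy .
\end{align}
For $y\in J$, the point $\beta$ lies between $y$ and $G^{-1}(y)$, so $|G^{-1}(y)-\beta|\le\delta_t$. Also $|J|\le\delta_t$. Thus $\lambda_t\le2\delta_t^2$, and \eqref{eq:delta} proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}
Here the constants in $O(\cdot)$ may depend on $\alpha$, $c$ and $n$. Let $\widehat\beta_t=w_t(U\le\beta)$, and let $\kl$ be the divergence between Bernoulli laws. The first lemma sharpens Lemma~\ref{lem:entropy} by correcting the uniform weights for the bias $h_t$.

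\begin{lemma}\label{lem:sharp}
$\sum_{t=0}^T\E[S_t\kl(\widehat\beta_t,\beta)]\le\log T+O(1)$ for $T\ge1$.
\end{lemma}

\begin{proof}
Partition $\X\times\Y$ into three parts: the complement of $\X_t$, the set $\X_t\cap\{U\le\beta\}$, and the set $\X_t\cap\{U>\beta\}$. The partition is $\F_{t-1}$-measurable, and each part has mass at least $c\alpha\beta$. Let $K_t$ be the part containing $Z_t$. By Lemma~\ref{lem:law},
\[
\E[S_t\kl(\widehat\beta_t,\beta)]=\E\log\frac{w_t(K_t)P(A_t)}{P(K_t)},
\]
where the logarithm vanishes on $\{S_t=0\}$.

Put $m=n+t$ and $\eta=h_t/m$, with $\eta=0$ if $t=0$. Let
\[
g=e^{-\eta},\qquad\Sigma_t=\sum_{j\in\I_t}g(X_j)\Ind{Z_j\in K_t}.
\]
Given $\G_t$ and $K_t$, the test point is drawn from the data points in $K_t$ with weights $w_t(\cdot)/w_t(K_t)$. The divergence of this law from the law with weights proportional to $g$ is nonnegative, so
\[
\E\log\frac{w_t(t)}{w_t(K_t)}\ge\E\log\frac{g(X_t)}{\Sigma_t}.
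\]
Moreover $\E\log g(X_t)=-\E\int\eta\,dP=0$. Summing over $t$ and recalling \eqref{eq:M}, we get
\[
\sum_{t=0}^T\E[S_t\kl(\widehat\beta_t,\beta)]\le\E\log M_T'+\sum_{t=0}^T\E\log\frac{\Sigma_t}{N_tP(K_t)}.
\]
We know that $\E\log M_T'\le0$, and the term $t=0$ is $O(1)$. It suffices to bound each later term by $1/m+O(m^{-3/2})$.

We have $|\eta|\le1/c$. The Azuma--Hoeffding inequality, applied for each $x$, gives $\E\|\eta\|_q^q=O(m^{-q/2})$ for $1\le q\le4$. By \eqref{eq:h}, $\E\|\eta\|_2^2=t/m^2=1/m+O(m^{-2})$. Write $\Sigma_t/(mP(K_t))=1+y$. On $\{K_t=K\}$,
\[
y=y_K+\frac{g(X_t)}{mP(K)},\qquad y_K=\frac1{mP(K)}\sum_{j<t}g(X_j)\Ind{Z_j\in K}-1 .
\]
Given $\F_{t-1}$, the variables $y_K$ are independent of $Z_t$, and $m^{-1}\sum_{j<t}P_j$ has density $1+\eta$. Write $P(f\mid K)$ for the mean of $f$ under $P(\cdot\mid K)$.

\emph{First moment.} We have
\[
\E[y\mid\F_{t-1}]=\int(1+\eta)e^{-\eta}\,dP-1+\frac1m\sum_KP(g\mid K).
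\]
Since $(1+\eta)e^{-\eta}=1-\eta^2/2+O(|\eta|^3)$ and $P(g\mid K)=1+O(\|\eta\|_1)$, this gives $\E y=\frac5{2m}+O(m^{-3/2})$.

\emph{Second moment.} Conditioning further on $Z_t$, we find
\begin{align*}
\E[y^2\mid\F_{t-1}]&\ge\sum_KP(K)\Var(y_K\mid\F_{t-1})\\
&=\frac1m\sum_KP\big((1+\eta)g^2\mid K\big)-\frac1{m^2}\sum_{j<t}\sum_K\frac{(\int_Kg\,dP_j)^2}{P(K)} .
\end{align*}
The first term is $(3+O(\|\eta\|_1))/m$. By Cauchy--Schwarz, the inner sum in the second term is at most
\[
P(A_j)^{-2}\int_{A_j}g^2\,dP=\frac1{P(A_j)}+O(\|\eta\|_1).
\]
As $\E[1/P(A_j)]\le2$, we obtain $\E y^2\ge\frac1m-O(m^{-3/2})$.

\emph{Third moment.} Given $\F_{t-1}$, each $y_K$ is an average of $m$ independent bounded variables, and its mean is $O(\|\eta\|_1)$. Hence $\E|y|^3=O(m^{-3/2})$.

For all $y>-1$ we have $\log(1+y)\le y-y^2/2+y^3/3$. Therefore
\[
\E\log\frac{\Sigma_t}{N_tP(K_t)}\le\log\frac m{m+1}+\frac5{2m}-\frac1{2m}+O(m^{-3/2})=\frac1m+O(m^{-3/2}).\qedhere
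\]
\end{proof}

To turn this divergence into a squared error without losing a constant factor, we need large errors to be rare.

\begin{lemma}\label{lem:rare}
For $\varepsilon>0$, let $\Omega_t$ be the event that $S_t=1$ and that $u_t$, $v_t$ and $w_t$ are all within $\varepsilon$ of $P_t$ in $\|\cdot\|_R$. For fixed $\varepsilon$,
\[
\sum_{t=0}^T\Prob(\{S_t=1\}\setminus\Omega_t)=o(\log T).
\]
\end{lemma}

\begin{proof}
Fix $s\in[0,1]$ and let $f=\Ind{U\le s}$. This function depends on $t$ and is $\F_{t-1}$-measurable. Let
\[
k_t(x,x')=\#\{i\in\I_t:x,x'\in A_i\},
\]
which is at least $1$ on $A_t\times A_t$. For $i<t$ define
\[
V_i=\Ind{X_t\in A_i,\ X_i\in A_t}\,\frac{P(A_i)}{P(A_t)}\,\frac{f(Z_t)-f(Z_i)}{k_t(X_t,X_i)},
\]
read as $0$ when the indicator vanishes. Exchanging slots $i$ and $t$ is a bijection on those orderings in $\rho_0\circ\Pi_t$ for which the indicator is one, and it changes the sign of $V_i$. By Lemma~\ref{lem:law}, $\E[V_i\mid\G_t]=0$. Hence
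\[
w_t(f)-P_t(f)=\E[\Xi\mid\G_t],\qquad\Xi=f(Z_t)-P_t(f)-\sum_{i<t}V_i .
\]
Write $\E'$ for expectation given $\F_t$ and $Z_t$. Under $\E'$ the $V_i$ are independent. Integrating $Z_i$ against $P_i$ and summing over $i<t$, with $z'=(x',y')$, gives
\begin{align*}
\sum_{i<t}\E'V_i&=\int\Big(1-\frac1{k_t(X_t,x')}\Big)\big(f(Z_t)-f(z')\big)\,P_t(dz'),\\
\sum_{i<t}\E'|V_i|^q&\le c^{1-q}\int k_t(X_t,x')^{1-q}\,P_t(dz')\qquad(q=2,4).
\end{align*}
The first line shows that $|\E'\Xi|\le\int k_t(X_t,x')^{-1}P_t(dz')$. The centered fourth moment of $\Xi$ is at most $3(\sum_i\E'V_i^2)^2+16\sum_i\E'V_i^4$. Since $k_t\ge1$, it follows that $\E'\Xi^4=O(1)\int k_t(X_t,x')^{-2}P_t(dz')$. By Jensen's inequality and $P(A_t)\ge c$,
\[
\E(w_t(f)-P_t(f))^4\le O(1)\,\E\iint_{A_t\times A_t}k_t(x,x')^{-2}\,dP\,dP .
\]
For fixed $(x,x')$, the count $k_t(x,x')$ increases by one at every time $t$ with $x,x'\in A_t$. The double integrals therefore sum over $t$ to at most $\pi^2/6$, and $\sum_t\E(w_t(f)-P_t(f))^4=O(1)$.

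Next let $D$ be an $\F_{t-1}$-measurable set. Given $\F_{t-1}$, the variable $N_t^{-1}\sum_{i\in\I_t}\Ind{Z_i\in D}-P(D)$ is an average of independent bounded terms, with mean at most $\|\eta\|_1$ in absolute value. Its fourth moment is thus $O(N_t^{-2})$. By \eqref{eq:norm} and $p_t\ge c$, we get $\sum_t\E[S_t(u_t(f)-P_t(f))^4]=O(1)$.

Apply Markov's inequality on a grid of values of $s$ with mesh at most $\varepsilon/4$, and use monotonicity between grid points. This shows that the expected number of selected times at which $u_t$ or $w_t$ is farther than $\varepsilon/2$ from $P_t$ is bounded in $T$. Finally, Lemma~\ref{lem:mc} and $B_t/N_t^3\to\infty$ give
\begin{align}\label{eq:mcsmall}
\sum_{t=0}^T\E\|v_t-w_t\|_R^2=o(\log T).
\end{align}
Markov's inequality now handles the times with $\|v_t-w_t\|_R>\varepsilon/2$.
\end{proof}

We now finish the proof of (c). Fix $0<\varepsilon<\min(\alpha,\beta)$, and let
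\[
\omega_t=\sup_I\big|v_t(U\in I)-|I|\big|,
\]
where $I$ ranges over the intervals contained in $[\beta-\varepsilon,\beta+\varepsilon]$. Work on $\Omega_t$ and take $y\in J$, with $J$ as in \eqref{eq:lambda}. The open interval between $\beta$ and $G^{-1}(y)$ has length at most $\delta_t\le\varepsilon$, and its $v_t$-mass is at most $|y-G(\beta)|$. Hence $|G^{-1}(y)-\beta|\le|y-G(\beta)|+\omega_t$. Integrating over $J$ gives
\begin{align}\label{eq:local}
\lambda_t\le(G(\beta)-\beta)^2+2\delta_t\omega_t\le(\widehat\beta_t-\beta)^2+2\delta_t\big(\omega_t+\|v_t-w_t\|_R\big).
\end{align}

On $\Omega_t$, every such $I$ has mass at most $4\varepsilon$ under both $w_t$ and $u_t$. By \eqref{eq:pinsker}, $|w_t(U\in I)-u_t(U\in I)|\le4\sqrt{\varepsilon\Gamma_t}$. Let $D_t=\X_t\cap\{|U-\beta|\le\varepsilon\}$, so that $P(D_t)\le2\varepsilon$. Applying \eqref{eq:norm} to $u_t$, we obtain
\[
\omega_t\le2\|v_t-w_t\|_R+4\sqrt{\varepsilon\Gamma_t}+\frac{2\xi_t(D_t)+4\varepsilon\,\xi_t(\X_t)}{N_tp_t}.
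\]
Lemmas~\ref{lem:entropy} and \ref{lem:naive}, together with \eqref{eq:h} and \eqref{eq:mcsmall}, now give
\[
\sum_{t=0}^T\E[\mathbbm 1_{\Omega_t}\omega_t^2]\le O(\varepsilon\log T)+o(\log T).
\]
By Cauchy--Schwarz, \eqref{eq:delta} and \eqref{eq:mcsmall}, the last term of \eqref{eq:local} contributes at most $O(\sqrt\varepsilon\log T)+o(\log T)$ to \eqref{eq:lambda}.

The second derivative of $x\mapsto\kl(x,\beta)$ is $1/(x(1-x))$, which is at least $1/(\alpha\beta+\varepsilon)$ when $|x-\beta|\le\varepsilon$. So on $\Omega_t$,
\[
(\widehat\beta_t-\beta)^2\le2(\alpha\beta+\varepsilon)\kl(\widehat\beta_t,\beta).
\]
Off $\Omega_t$ we use $\lambda_t\le2$ and Lemma~\ref{lem:rare}. With Lemma~\ref{lem:sharp}, this gives
\[
\Reg(T)\le\big(2\alpha\beta+O(\sqrt\varepsilon)+o(1)\big)\log T .
\]
All bounds are uniform over the laws and rules allowed in (c), and $\varepsilon$ is arbitrarily small. \qed

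\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\X=\{1,2,3\}$, $\Y=\mathbb R$ and $R(x,y)=|y|$. Let $P(X=j)$ be proportional to $(\alpha/\beta)^j$, and given $X=j$ let $Y$ be uniform on $(j-1,j)$. The rule is
\[
\X_t=\{1,2\}\quad(t\text{ even}),\qquad\X_t=\{2,3\}\quad(t\text{ odd}).
\]
Both $p_t$ and $1-p_t$ are at least $\min_jP(X=j)$. Given $X\in\X_t$, the smaller element of $\X_t$ has probability $\beta$. So, almost surely, the oracle covers exactly when $X_t$ is that element.

\emph{Parts (a) and (b).} Fix $t$ and a history with $S_t=1$. Let $\E_*$ denote expectation under $P$ given this history, and put $r^2=\E_*[(\Delta_t^+)^2+(\Delta_t^-)^2]$. Let $k$ be the number of earlier selected times with the same parity as $t$.

For $0<\theta\le\alpha\beta/2$, define $P^\theta$ by three requirements. The law of $Y$ given $X$ is unchanged. The law of $X$ given $X\in\X_{t+1}$ is unchanged. Given $X\in\X_t$, the smaller element of $\X_t$ has probability $\beta-\theta$.

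Given the history, the past points are independent under both $P$ and $P^\theta$. The unselected cells are singletons, so the only laws that change are those of the $k$ points just counted and of the $n$ offline points. Each of the $k$ points has a likelihood ratio with second moment $1+\theta^2/(\alpha\beta)$. The masses $P^\theta(X=j)$ are smooth in $\theta$. Hence each offline point has a likelihood ratio with second moment at most $1+\kappa\theta^2/(\alpha\beta)$, for some $\kappa=\kappa(\alpha)$ that we take to be at least $4/(\alpha\beta)$. The conditional likelihood ratio $\Lambda$ of $Z_{<t}$ therefore satisfies
\[
\E_*\Lambda^2\le\exp\big(\theta^2k'/(\alpha\beta)\big),\qquad k'=k+\kappa(n+1).
\]

Regard $\Delta_t^\pm$ as the functions of $Z_{<t}$ defined under $P$. Under $P^\theta$, the coverage given $Z_{<t}$ and $S_t=1$ is
\[
\frac{\beta-\theta}{\beta}(\beta-\Delta_t^-)+\frac{\alpha+\theta}{\alpha}\Delta_t^+ .
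\]
Strong validity under $P^\theta$ thus says that
\begin{align}\label{eq:valid}
\theta\le\E_*[\Lambda(\Delta_t^+-\Delta_t^-)]+\theta\,\E_*\Big[\Lambda\Big(\frac{\Delta_t^+}\alpha+\frac{\Delta_t^-}\beta\Big)\Big].
\end{align}
The two variables multiplying $\Lambda$ have $L^2$ norms at most $r$ and $r/(\alpha\beta)$. Define
\[
\psi(x)=\Big(\sqrt{\frac x{\alpha\beta}}+\frac1{\alpha\beta}\Big)^{-2}.
\]
Take $\theta=\sqrt{\alpha\beta/k'}\le\alpha\beta/2$ in \eqref{eq:valid}. Then $\E_*\Lambda^2\le e$, and Cauchy--Schwarz gives $r^2\ge\psi(k')/e$.

For an exact procedure, $\E_*[\Delta_t^+-\Delta_t^-]=0$. The first term on the right of \eqref{eq:valid} is then at most $r\sqrt{\E_*\Lambda^2-1}$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $r^2\ge\psi(k')$.

The function $\psi$ is decreasing, and it is convex because $1/\psi$ is positive and concave. Also $\E[k\mid S_t=1]\le p_tt/2$. By Jensen's inequality, round $t$ contributes at least
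\[
p_t\,\psi\big(p_tt/2+\kappa(n+1)\big)
\]
to the regret of an exact procedure, and at least $1/e$ times this to the regret of any strongly valid procedure. This expression is at least $1/N_t$ times a positive constant depending only on $\alpha$. For fixed $n$ and $t\ge1$, it equals $2\alpha\beta/t+O(t^{-3/2})$. Summing over $t$ proves (a) and (b).

\emph{Part (c).} The rule ignores the history. Given $S_t=1$ and $d_t=d$, the $d$ points in $\X_t$ are therefore i.i.d., and smoothed \texttt{S-FULL} has coverage exactly $\beta$. Under $P$, its threshold on the scale of $U$ is the order statistic $U_{(\ell)}$ of $d-1$ uniform variables, where $\ell=\lceil\beta d-1+\tau_t\rceil$, $U_{(0)}=0$ and $U_{(d)}=1$. By Jensen's inequality in $\tau_t$, round $t$ contributes at most $\E[S_t(U_{(\ell)}-\beta)^2]$ to the regret.

Given $d$ and $\ell$, the variable $U_{(\ell)}$ has mean $\ell/d$ and variance $(\ell/d)(1-\ell/d)/(d+1)$. Since $|\ell/d-\beta|\le1/d$, its mean squared distance to $\beta$ is at most $\alpha\beta/d+2/d^2$. Given $S_t=1$, we have $d_t-1\sim\mathrm{Bin}(N_t-1,p_t)$, so
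\[
\E[d_t^{-1}\mid S_t=1]\le\frac1{N_tp_t},\qquad\E[d_t^{-2}\mid S_t=1]\le\frac2{(N_tp_t)^2}.
\]
Round $t$ thus contributes at most $\alpha\beta/N_t+O(N_t^{-2})$, and summing over $t$ proves (c). \qed

\end{document}
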